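# The price of the trace bound in covering semidefinite formulations of cut problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iyengar, Phillips and Stein wrote the Arora–Rao–Vazirani relaxation of SPARSEST CUT as a covering semidefinite program with one additional constraint, an upper bound on the trace. We ask whether a different covering program, possibly in many more dimensions, can do without that bound. We consider programs with $m$ fixed cover constraints on an $N\times N$ matrix, and a positive semidefinite objective that is linear in the edge weights. Suppose such a program is within a factor $\alpha$ of the optimum on all nonnegatively weighted $n$-vertex graphs. For uniform SPARSEST CUT we prove that $\log(2mN)=\Omega(n/\alpha^2)$, and that $mN\le 2^{n^{o(1)}}$ forces $\alpha\ge n^{1-o(1)}$. For minimum $s$–$t$ cut we prove that $\log(2mN)=\Omega(n/\alpha)$, which is tight up to a factor $O(\log n)$ for $1\le\alpha\le n$. With a trace bound, polynomial size suffices for $\alpha=O(\sqrt{\log n})$ in the first problem and $\alpha=1$ in the second.

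## 1 Introduction

Semidefinite programs (SDPs) with positive semidefinite data are often easier to solve than general ones. A *cover constraint* is an inequality $\langle A,X\rangle\ge1$ with $A\succeq0$. Suppose we minimize $\langle C,X\rangle$, with $C\succeq0$, over $X\succeq 0$ subject only to cover constraints. The algorithms of Jain and Yao [8], Allen-Zhu, Lee and Orecchia [1], and Peng, Tangwongsan and Zhang [15] solve this problem to any fixed relative accuracy in polylogarithmically many iterations, whatever its width.

Iyengar, Phillips and Stein [7] studied covering SDPs whose variable also satisfies $\mathrm{Tr}(X)\le\tau$. Their leading example is the SPARSEST CUT relaxation of Arora, Rao and Vazirani (ARV) [2]. They add a multiple of the identity to each triangle inequality, which makes it a cover constraint, and the trace bound cancels the added term. Peng et al. [15, Section 5] observed that the resulting program lies outside the reach of their algorithm. That observation concerns one way of writing one relaxation. It leaves open whether SPARSEST CUT has some other good relaxation made of cover constraints alone.

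Known lower bounds do not settle this. Lee, Raghavendra and Steurer [10] gave the first superpolynomial bounds for general SDP formulations, and Braun, Pokutta and Roy [5] transferred such bounds to SPARSEST CUT with general demands. Kothari and Lin [9] and Pelleriti and Pokutta [14] recently obtained nearly exponential and exponential bounds for constraint satisfaction and other problems. These results apply to all SDP formulations. They therefore cannot rule out a factor $O(\sqrt{\log n})$ for uniform SPARSEST CUT, or any factor for minimum $s$–$t$ cut, which has a small exact linear program. Gap examples for spectral relaxations, such as the one in [17], concern one fixed program.

We know of no earlier size lower bound for covering formulations of these problems.

### 1.1 New results

We show that the trace bound cannot be removed. Our model is a *covering formulation*: the cover constraints are fixed, the objective is positive semidefinite and linear in the edge weights, and the guarantee must hold for all nonnegative weights. The matrices are otherwise arbitrary. Table 1 lists the results.

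| Problem | Gap at polynomial size, with a trace bound | $\log(2mN)$ needed for gap $\alpha$, without it | $\log(2mN)$ sufficient for gap $\alpha$, without it |
|---|---|---|---|
| Minimum $s$–$t$ cut | $1$ | $\Omega(n/\alpha)$ | $O((n/\alpha)\log n)$ |
| Uniform SPARSEST CUT | $O(\sqrt{\log n})$ [2, 7] | $\Omega(n/\alpha^2)$ | $O((n/\alpha)\log^2 n)$ |

**Table 1.** Here $n$ is the number of vertices, $m$ the number of cover constraints, $N$ the matrix dimension, and $1\le\alpha\le n$.

In particular, a covering formulation that matches the ARV guarantee has size $2^{\Omega(n/\log n)}$, whereas listing all cuts takes size $2^n$. At the other extreme, the Laplacian eigenvalue bound is a covering formulation with one constraint and gap at most $n$. We prove that for uniform SPARSEST CUT, even $2^{n^{o(1)}}$ constraints and dimensions improve this gap by at most a factor $n^{o(1)}$ (Theorem 2).

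The proofs have to overcome three difficulties.

- A path fools the Laplacian bound because the average of its cut vectors changes slowly along the path. In an arbitrary formulation, the points representing nearby cuts may be unrelated. We use quantum entropy to show that they can be aligned once other parts of the cut are randomized.
- With many constraints, the dual solution can certify different graphs with entirely different mixtures of constraints. We must find one mixture that is nearly valid for many graphs, or else satisfy the constraints in batches.
- With uniform demands, every vertex must be attached to the graph, so randomizing part of a cut has a cost. For Theorem 2 we reduce this cost by repeating the alignment at several scales.

For uniform demands our upper and lower bounds do not match at intermediate $\alpha$, and we leave that tradeoff open. Our bounds concern formulations, and do not apply to algorithms that build new constraints after reading the graph. Some authors use "covering SDP" for programs with the constraint $\sum_i y_iA_i\succeq C$. We do not treat that class.

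## 2 Preliminaries

We write $\mathcal S^N_+$ for the real $N\times N$ positive semidefinite matrices, $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, and $\|\cdot\|$ for the Frobenius or Euclidean norm. Square roots of vectors are taken coordinatewise.

Let $V$ be a set of $n$ vertices. Weights $w\ge0$ and demands $D\ge0$, with $D\ne0$, are indexed by the pairs $e$ of vertices. Let $\delta S$ be the set of pairs separated by $S\subseteq V$, and define

$$\phi_D(w)=\min_{S:\,D(\delta S)>0}\frac{w(\delta S)}{D(\delta S)}.$$

A unit demand on one pair $\{s,t\}$ gives minimum $s$–$t$ cut. For uniform SPARSEST CUT we use the scaling $D_e=n^{-2}$. In that case

$$D(\delta S)\le |S|/n\le 1,\qquad\text{and}\qquad D(\delta S)\ge 1/5\ \text{ if }\ n/3\le|S|\le 2n/3. \tag{1}$$

We write $\mathcal L_w$ for the Laplacian of $w$, and $\mathbf 1_P$ for unit weights on a path $P$.

## 3 Covering formulations

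Fix $V$ and $D$. Given $A_1,\dots,A_m\in\mathcal S^N_+$ and a matrix $C_e\in\mathcal S^N_+$ for each pair $e$, let $C(w)=\sum_ew_eC_e$ and

$$f(w)=\inf\{\langle C(w),X\rangle:\ \langle A_i,X\rangle\ge1\ (i=1,\dots,m),\ X\succeq0\}. \tag{2}$$

We call (2) a *covering formulation with gap $\alpha$* if

$$\phi_D(w)/\alpha\le f(w)\le\phi_D(w)\qquad\text{for all }w\ge0.$$

Its *size* is $mN$. Throughout, $\lambda=\ln(2mN)$.

For example, $m=1$, $A_1=\mathcal L_D$ and $C(w)=\mathcal L_w$ give the Laplacian eigenvalue bound. Its gap is at most $n$. To see this, sort the coordinates of $x\in\mathbb R^V$, and let $d_j$ be the successive differences and $S_j$ the corresponding threshold cuts. Then

$$x^\top\mathcal L_wx\ge\sum_jd_j^2\,w(\delta S_j)\ge\phi_D(w)\sum_jd_j^2\,D(\delta S_j)\ge\phi_D(w)\,x^\top\mathcal L_Dx/n.$$

Our first theorem is stated so as to cover both applications. Let $K\ge64\lambda$ and $L\ge1$ be integers. Suppose $V$ is partitioned into $V_s\ni s$, $V_t\ni t$, and a set $U$ of $2K(L+1)$ vertices. Call $S$ *admissible* if $V_s\subseteq S\subseteq V\setminus V_t$. We assume that there are background weights $w^0\ge0$ and numbers $\beta>0$, $\gamma\ge0$ such that:

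(a) every admissible $S$ has $D(\delta S)\ge1/\beta$ and $w^0(\delta S)\le\gamma$;

(b) every $s$–$t$ path $P$ with interior vertices in $U$ has $\phi_D(w^0+\mathbf 1_P)\ge1$.

**Theorem 1.** *Under Assumptions (a) and (b), the gap $\alpha$ of the formulation satisfies $8\alpha\beta(1/L+\gamma)\ge1$.*

We prove this in Section 4.3. In both applications we take $K=\lceil64\lambda\rceil\le66\lambda$.

### 3.1 Minimum $s$–$t$ cut

With a trace bound, this problem has an exact formulation of polynomial size. Let $X$ have diagonal entries $p_v,q_v,d_e,d'_e$. Minimize $\sum_e w_ed_e$ subject to

$$p_v+q_v\ge1,\quad d_e+d'_e\ge1,\quad p_s\ge1,\quad q_t\ge1,\quad d_{uv}+q_u+p_v\ge1,\quad \mathrm{Tr}(X)\le n+\tbinom n2,$$

where $(u,v)$ ranges over ordered pairs. The trace bound makes the first two families tight. What remains is the usual cut linear program, with $p_s=1$, $p_t=0$ and $d_{uv}\ge|p_u-p_v|$.

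**Corollary 1.** *Every covering formulation of minimum $s$–$t$ cut with gap $\alpha$ has $\ln(2mN)\ge n/(1400\alpha)$.*

*Proof.* Let $L=\lfloor8\alpha\rfloor+1$, so $L+1\le10\alpha$. If $n\ge20K\alpha+2$, there is room for $U$. Assumptions (a) and (b) then hold with $w^0=0$, $\beta=1$ and $\gamma=0$. Theorem 1 gives $L\le8\alpha$, which is false. Hence $n<20K\alpha+2\le1400\alpha\lambda$. □

### 3.2 Uniform SPARSEST CUT

The formulation in [7, Section 3.1] has $O(n^3)$ cover constraints and a trace bound. Its gap is $O(\sqrt{\log n})$ by [2].

**Corollary 2.** *Every covering formulation of uniform SPARSEST CUT with gap $\alpha$ has $\ln(2mN)\ge n/(10^6\alpha^2)$.*

*Proof.* Let $L=\lceil80\alpha\rceil$, so $|U|\le164K\alpha$. Suppose that $n>13120K\alpha^2$. Then $\gamma:=|U|/n<1/(80\alpha)$, and we can choose $|V_s|,|V_t|\ge n/3$. Let $w^0$ consist of

- a unit-weight star on $V_s$ centered at $s$,
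- a unit-weight star on $V_t$ centered at $t$, and
- an edge of weight $1/n$ from $s$ to each vertex of $U$.

By (1), Assumption (a) holds with $\beta=5$. A cut of weight less than $1$ in $w^0+\mathbf 1_P$ has $V_s\cup V_t$ on one side. Its other side $S$ lies in $U$, so its weight is at least $|S|/n$. Thus (1) also gives Assumption (b).

Now $8\alpha\beta(1/L+\gamma)<1$, contradicting Theorem 1. Hence $n\le13120K\alpha^2\le10^6\alpha^2\lambda$. □

Corollary 2 says nothing once $\alpha\ge\sqrt n$. The next theorem, proved in Section 4.4, covers that range.

**Theorem 2.** *There is an absolute constant $c$ such that, for $n\ge24$, every covering formulation of uniform SPARSEST CUT has gap*

$$\alpha\ge n\exp\left(-c\sqrt{\ln n\cdot\ln\mu}\right),\qquad\text{where }\mu=\ln(2mNn).$$

*In particular, for fixed $\epsilon>0$ and large $n$, gap $n^{1-\epsilon}$ requires size $\exp(n^{\Omega(\epsilon^2)})$.*

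### 3.3 General demands

The following upper bound is proved in Appendix A.

**Theorem 3.** *For every $D$ and every $1\le\alpha\le n$ there is a covering formulation with gap $\alpha$ and $\ln(2mN)=O((n/\alpha)\log^2n)$. For minimum $s$–$t$ cut the bound is $O((n/\alpha)\log n)$.*

Together with Corollary 1, this shows that for the worst choice of demands the optimal value of $\ln(2mN)$ is $n/\alpha$, up to logarithmic factors.

## 4 Proving the lower bounds

The argument has four steps.

- In Section 4.1 we attach a feasible point to each cut and a dual certificate to each graph.
- In Section 4.2 we show how to blend feasible points. Blending loses little coverage, and it reduces the cost of an edge that is cut with probability $1/L$ to order $1/L^2$.
- In Section 4.3 we find many paths with nearly the same dual certificate, and blend along one of them.
- In Section 4.4 we blend at several scales and satisfy the constraints in batches.

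### 4.1 Cut points and dual certificates

We may assume that $Q=\sum_eC_e$ is positive definite. Indeed, a constraint whose matrix does not vanish on $\ker Q$ can be met at no cost, by adding a multiple of the projection onto $\ker Q$. Delete these constraints and restrict all matrices to the range of $Q$. This preserves $f$ and does not increase $m$ or $N$. Some constraint remains because $f\not\equiv0$.

Write $A(y)=\sum_iy_iA_i$.

**Lemma 1.** *(i) For each $S$ with $D(\delta S)>0$ there is a feasible $X_S$ such that $\langle C_e,X_S\rangle\le1/D(\delta S)$ for $e\in\delta S$, and $\langle C_e,X_S\rangle=0$ for all other $e$.*

*(ii) If $\phi_D(w)\ge1$, there is a probability vector $y$ with $A(y)\preceq\alpha C(w)$.*

*Proof.* Consider the set of vectors $\ell$ for which some feasible $X$ has $\langle C_e,X\rangle\le\ell_e$ for all $e$. It is convex and upward closed. It is also closed, because $Q\succ0$. If it omitted $\mathbf 1_{\delta S}/D(\delta S)$, a separating hyperplane would give $w\ge0$ with $f(w)>w(\delta S)/D(\delta S)\ge\phi_D(w)$. This proves (i).

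A large multiple of the identity is strictly feasible in (2). By strong duality there is $y^*\ge0$ with $A(y^*)\preceq C(w)$ and $\sum_iy_i^*=f(w)\ge1/\alpha$. Normalizing $y^*$ proves (ii). □

### 4.2 Blending feasible points

In this subsection $\xi_1,\dots,\xi_G$ are independent random variables with finite supports, $\xi=(\xi_1,\dots,\xi_G)$, and $\Lambda\ge1$.

The first lemma is a form of the superadditivity of Holevo information, familiar from random access codes [13]. We include a proof because we need it for unnormalized matrices.

**Lemma 2.** *Let $\rho(\xi)\in\mathcal S^N_+$ satisfy $\mathbb E\,\mathrm{Tr}\rho\le1$ and $\mathrm{Tr}\rho\le\Lambda$. Put $\rho_g=\mathbb E[\rho\mid\xi_g]$ and $\bar\rho=\mathbb E\rho$. Then*

$$\sum_{g=1}^G\mathbb E\,\|\rho_g^{1/2}-\bar\rho^{1/2}\|^2\le\ln(2N\Lambda).$$

*Proof.* Let $\Delta(\sigma\|\tau)=\mathrm{Tr}(\sigma\ln\sigma-\sigma\ln\tau-\sigma+\tau)$. This function is jointly convex [11]. It also satisfies $\Delta(\sigma\|\tau)\ge\|\sigma^{1/2}-\tau^{1/2}\|^2$. To check this, expand both sides in eigenbases of $\sigma$ and $\tau$, and use $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

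Let $M_g=\mathbb E[\rho\mid\xi_1,\dots,\xi_g]$. Averaging over $\xi_1,\dots,\xi_{g-1}$ turns $M_g$ into $\rho_g$ and $M_{g-1}$ into $\bar\rho$. By joint convexity,

$$\mathbb E\,\Delta(\rho_g\|\bar\rho)\le\mathbb E\,\Delta(M_g\|M_{g-1})=\mathbb E\,\mathrm{Tr}(M_g\ln M_g)-\mathbb E\,\mathrm{Tr}(M_{g-1}\ln M_{g-1}).$$

The right sides sum to $\mathbb E\,\mathrm{Tr}(\rho\ln\rho)-\mathrm{Tr}(\bar\rho\ln\bar\rho)$. The first term is at most $\ln\Lambda$. Since $\mathrm{Tr}\bar\rho\le1$, we also have $-\mathrm{Tr}(\bar\rho\ln\bar\rho)\le\ln N+1/e\le\ln(2N)$. □

The next lemma splits an average of positive semidefinite matrices into the square of an averaged square root and a variance term. Kothari and Lin [9] use the same splitting for a different purpose.

**Lemma 3.** *Let $A,X(\xi)\in\mathcal S^N_+$ satisfy $\mathbb E\langle A,X\rangle\le1$ and $\langle A,X\rangle\le\Lambda$. Put $X_g=\mathbb E[X\mid\xi_g]$ and $\bar X=\mathbb EX$. There are matrices $B_1,\dots,B_G$ such that*

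*(i) $0\preceq B_g\preceq\bar X$;*

*(ii) $\sum_g\langle A,\bar X-B_g\rangle\le\ln(2N\Lambda)$;*

*(iii) $\langle C,B_g\rangle^{1/2}\le\mathbb E\big[\langle C,X_g\rangle^{1/2}\big]$ for every $C\succeq0$.*

*Proof.* Let $\rho=A^{1/2}XA^{1/2}$. The polar decomposition gives an orthogonal $O_g$ with $A^{1/2}X_g^{1/2}O_g=\rho_g^{1/2}$. Set

$$R_g=X_g^{1/2}O_g,\qquad B_g=(\mathbb ER_g)(\mathbb ER_g)^\top.$$

Since $R_gR_g^\top=X_g$, we have $\bar X-B_g=\mathbb E(R_g-\mathbb ER_g)(R_g-\mathbb ER_g)^\top$. This proves (i). It also shows that

$$\langle A,\bar X-B_g\rangle=\mathbb E\|\rho_g^{1/2}-\mathbb E\rho_g^{1/2}\|^2\le\mathbb E\|\rho_g^{1/2}-\bar\rho^{1/2}\|^2,$$

so Lemma 2 gives (ii). Finally, (iii) is the triangle inequality $\|C^{1/2}\mathbb ER_g\|\le\mathbb E\|C^{1/2}R_g\|$. □

### 4.3 Hiding a path from the dual

The first step below adapts the hidden-coordinate argument from lower bounds for set disjointness [4, 16].

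*Proof of Theorem 1.* Divide $U$ into $2K$ *blocks*. Block $q$ is a path $v_{q,0},\dots,v_{q,L}$ with edges $e_{q,a}=v_{q,a-1}v_{q,a}$. An injection $\pi:[K]\to[2K]$ assigns blocks to $K$ ordered *slots*. For $z\in\{0,1\}^K$, let $P(\pi,z)$ be the path that starts at $s$, traverses in order the blocks $\pi(j)$ with $z_j=1$, and ends at $t$. Each block is entered at its vertex $0$ and left at its vertex $L$.

By Assumption (b) and Lemma 1, we can fix for each such path $P$ a probability vector $y(P)$ with $A(y(P))\preceq\alpha C(w^0+\mathbf 1_P)$.

*Step 1: a slot that the certificates barely notice.* For uniformly random $z$ and $\varepsilon\in\{0,1\}$, let

$$y^{\pi,j,\varepsilon}=\mathbb E[y(P(\pi,z))\mid z_j=\varepsilon].$$

Apply Lemma 2 to the diagonal $m\times m$ matrices with entries $y(P(\pi,z))$, taking $\xi=z$ and $\Lambda=1$. Since $\|a-b\|^2\le2\|a-x\|^2+2\|b-x\|^2$ for all vectors $a,b,x$, every $\pi$ satisfies

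$$\sum_{j=1}^K\left\|\sqrt{y^{\pi,j,0}}-\sqrt{y^{\pi,j,1}}\right\|^2\le4\lambda.$$

Average over uniformly random $\pi$ and $j$. We can then fix a slot $j$, and the values of $\pi$ on the other slots, so that the $j$th term has conditional mean at most $4\lambda/K\le1/16$.

Let $\Omega$ be the set of $K+1$ blocks not assigned to the other slots. The block $q=\pi(j)$ is uniform in $\Omega$. The vector $u=y^{\pi,j,0}$ does not depend on $q$, because slot $j$ is skipped when $z_j=0$. Write $u^q=y^{\pi,j,1}$. By the Cauchy–Schwarz inequality,

$$\mathbb E_q\sum_i\big(u_i-\min(u_i,u^q_i)\big)=\tfrac12\,\mathbb E_q\|u-u^q\|_1\le\mathbb E_q\|\sqrt u-\sqrt{u^q}\|\le\tfrac14. \tag{3}$$

*Step 2: a common constraint.* Let $\Gamma=\{i:\mathbb E_q\min(u_i,u_i^q)\ge u_i/2\}$. By (3), $\sum_{i\in\Gamma}u_i\ge1/2$. Define

$$A=\sum_{i\in\Gamma}u_iA_i,\qquad A^q=\sum_{i\in\Gamma}\min(u_i,u_i^q)A_i.$$

Let $w^q$ be the mean of $\mathbf 1_{P(\pi,z)}$ given $\pi(j)=q$ and $z_j=1$. Then

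$$A^q\preceq A,\qquad\mathbb E_qA^q\succeq A/2,\qquad A^q\preceq A(u^q)\preceq\alpha C(w^0+w^q). \tag{4}$$

Also $\langle A,X\rangle\ge1/2$ for every feasible $X$.

*Step 3: blending along a block.* Choose independent uniform positions $J_q\in[L]$ for $q\in\Omega$. Let $S(J)$ consist of $V_s$, the blocks in slots before $j$, and the vertices $v_{q,a}$ with $q\in\Omega$ and $a<J_q$. This cut is admissible. Put

$$X(J)=X_{S(J)}/\langle A,X_{S(J)}\rangle.$$

By Lemma 1 and Assumption (a), $\langle C_e,X(J)\rangle$ is at most $2\beta$ for $e\in\delta S(J)$ and is zero for all other $e$.

Apply Lemma 3 to $A$ and $X(J)$, with $\xi=J$ and $\Lambda=1$, to obtain matrices $B_q$ for $q\in\Omega$. Since $\langle A,\bar X\rangle=1$ and $\bar X-B_q\succeq0$, (4) gives

$$\mathbb E_q\langle A^q,B_q\rangle\ge\mathbb E_q\langle A^q,\bar X\rangle-\mathbb E_q\langle A,\bar X-B_q\rangle\ge\frac12-\frac{\lambda}{K+1}\ge\frac14. \tag{5}$$

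We now bound the cost of $B_q$. Every path that contributes to $w^q$ crosses $S(J)$ only at $e_{q,J_q}$. By Lemma 3(i), the edges in the support of $w^q$ outside block $q$ therefore cost nothing.

The edge $e_{q,a}$ has weight $1$ in $w^q$ and is cut only when $J_q=a$. By Lemma 3(iii), it costs at most $2\beta/L^2$. Finally, $\langle C(w^0),B_q\rangle\le\langle C(w^0),\bar X\rangle\le2\beta\gamma$. Thus (4) yields

$$\langle A^q,B_q\rangle\le2\alpha\beta(1/L+\gamma)\qquad\text{for every }q\in\Omega.$$

Comparing this with (5) proves the theorem. □

### 4.4 Blending at several scales

In Corollary 2 the background weights contribute a cost $\gamma$ proportional to $|U|$, which limits the length of the blocks. We now make the randomized parts cheaper by blending them too.

Demands are uniform throughout this subsection, and $n\ge24$, so $\ln\mu\ge1$. If $\mu>n$, Theorem 2 is trivial for $c\ge1$, so assume $\mu\le n$. Set

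$$k=\left\lceil\sqrt{\ln n/\ln\mu}\right\rceil,\quad\Lambda=mn^3,\quad\theta_r=(4k)^{-r},\quad\theta=\theta_k,$$

$$G=\lceil8k\ln(2N\Lambda/\theta)\rceil,\qquad H=\lfloor\log_2m\rfloor+1.$$

Since $k\le\mu$, we have $G,H\le\mu^{O(1)}$ and $1/\theta\le\mu^{O(k)}$. We will show that

$$\alpha\ge n^{1-1/k}/\mu^{O(k)}. \tag{6}$$

This is trivial if $n<4H(2G)^k$. Otherwise put $b=\lfloor(n/(4HG^k))^{1/k}\rfloor$ and $L=b^k$. Then

$$2\le b\le n^{1/k},\qquad HG^kL\le n/4,\qquad L\ge n/(4H(2G)^k). \tag{7}$$

**The graph.** Take junction vertices $s=u_0,u_1,\dots,u_H=t$. *Segment* $h$ consists of $G^k$ internally disjoint paths from $u_{h-1}$ to $u_h$, each with $L$ edges. Different segments share only junctions.

Divide $s$, $t$ and the unused vertices into sets $V_s\ni s$ and $V_t\ni t$, each of size at least $n/3$. Put unit-weight stars on them, centered at $s$ and $t$. As before, $S$ is admissible if $V_s\subseteq S\subseteq V\setminus V_t$. By (1) and Lemma 1, each edge of an admissible cut $S$ costs at most $5$ under $X_S$.

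Call a weighting of a segment *proper* if the following holds. One path has unit weights. Every other path has unit weights except on one *window* of $\ell\ge2$ consecutive edges, each of weight $\ell/n$. The length $\ell$ may vary from path to path.

If all segments are properly weighted, then

$$\phi_D(w)\ge1. \tag{8}$$

Indeed, the unit edges connect all vertices except those interior to windows. So a cut that contains no unit edge has a side $S$ made of interior window vertices. A window whose interior meets $S$ contains fewer than $\ell$ vertices of $S$, and it contributes a cut edge of weight $\ell/n$. Hence $w(\delta S)\ge|S|/n$, and (8) follows from (1).

Call constraint $i$ *light* if $\langle A_i,X_S\rangle\le\Lambda$ for all admissible $S$.

**Lemma 4.** *Fix a segment and a nonempty set $M$ of light constraints. There are a proper weighting $w$ of the segment and a matrix $Y\succeq0$ such that*

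*(i) $\langle C_e,Y\rangle=0$ on the two stars and on all other segments;*

*(ii) $\sum_ew_e\langle C_e,Y\rangle\le5(1/L+G^kb/n)$, where the sum is over this segment;*

*(iii) $\langle A_i,Y\rangle\ge\theta$ for at least half of the $i\in M$.*

*Proof.* Partition each path into *level-$r$ intervals* of $b^r$ consecutive edges, for $r=0,\dots,k$. A *segment cut* is an admissible cut whose source side consists of $V_s$, all earlier segments, and an initial part of each path of the given segment. It cuts exactly one edge of each of these paths, and no other edge of the graph.

We run a random construction. At stage $r$ there are $G^{k-r}$ *active* paths, and each remaining path is *retired* with a fixed window. For every tuple $J$ of level-$r$ intervals, one on each active path, we have a matrix $Y_r(J)\succeq0$. We maintain three properties.

1. $Y_r(J)$ is at most, in the semidefinite order, a convex combination of points $X_S$ of segment cuts.
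2. On an active path $p$, the cost $\langle C_e,Y_r(J)\rangle$ is at most $5b^{-2r}$ for $e\in J_p$, and zero elsewhere.
3. On a retired path with a window of $\ell$ edges, the cost is at most $5b/\ell^2$ on each window edge, and zero elsewhere.

At stage $0$, let $Y_0(J)=X_S$ for the segment cut $S$ whose cut edges are $J$.

*From stage $r$ to stage $r+1$.* Split the active paths into $G$ equal groups. Fix a tuple $J'$ of level-$(r+1)$ intervals on the active paths. Let $J$ be a uniformly random refinement of $J'$ into level-$r$ intervals, and let $\xi_g$ be the part of $J$ on group $g$. The $\xi_g$ are independent. Define

$$\bar Y=\mathbb E[Y_r(J)\mid J'],\qquad M'=\{i\in M:\langle A_i,\bar Y\rangle\ge2\theta_{r+1}\},\qquad A=\frac1{|M|}\sum_{i\in M'}\frac{A_i}{\langle A_i,\bar Y\rangle}.$$

Then $\langle A,\bar Y\rangle\le1$. By property 1 and lightness, $\langle A,Y_r(J)\rangle\le\Lambda/\theta$. Lemma 3 supplies matrices $B_g(J')$ with

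$$\frac1G\sum_g\langle A,\bar Y-B_g(J')\rangle\le\frac{\ln(2N\Lambda/\theta)}G\le\frac1{8k}. \tag{9}$$

Do this for every $J'$. Now choose $g$ uniformly at random. Choose the coordinates of $J'$ outside group $g$ uniformly at random, and retire those paths with these intervals as their windows. Let $Y_{r+1}$ be $B_g(J')$, viewed as a function of the coordinates of $J'$ in group $g$.

Since $B_g(J')\preceq\bar Y$, property 1 is preserved, and so is property 3 for paths retired earlier. A newly retired path has $\ell=b^{r+1}$. Each edge of its window lies in $J$ with probability $1/b$, so it costs at most $5b^{-2r-1}=5b/\ell^2$. For a path in group $g$, Lemma 3(iii) improves this bound to $5b^{-2r-2}$. In both cases, edges outside $J'$ cost zero. All three properties therefore hold at stage $r+1$.

*Coverage.* Let $p_r$ be the probability that $\langle A_i,Y_r(J)\rangle<\theta_r$. The probability is over the construction, a uniform tuple $J$, and a uniform $i\in M$. By feasibility, $p_0=0$.

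Condition on $J'$ and the earlier choices. If $i\notin M'$, Markov's inequality shows that $\langle A_i,Y_r(J)\rangle\ge\theta_r$ with probability at most $2\theta_{r+1}/\theta_r=1/(2k)$. Removing the conditioning, we get

$$\Pr(i\notin M')\le\frac{p_r}{1-1/(2k)}.$$

If $i\in M'$ and $\langle A_i,B_g(J')\rangle<\theta_{r+1}$, then $\langle A_i,\bar Y-B_g(J')\rangle>\langle A_i,\bar Y\rangle/2$. By (9) and Markov's inequality, these two conditions hold together with probability at most $1/(4k)$. Hence

$$p_{r+1}\le\frac{p_r}{1-1/(2k)}+\frac1{4k},\qquad\text{and so}\qquad p_k\le\frac14\Big(1-\frac1{2k}\Big)^{-k}\le\frac12.$$

At stage $k$ there is one active path, and its only interval is the whole path. So there is a single matrix $Y=Y_k$, and some outcome of the construction satisfies (iii). Give the active path unit weights, and weight the retired paths according to their windows.

Property 1 gives (i). The active path costs at most $L\cdot5/L^2=5/L$. Each retired path costs at most $\ell\cdot(\ell/n)\cdot5b/\ell^2=5b/n$. This gives (ii). □

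*Proof of Theorem 2.* Apply Lemma 4 to the segments in turn, obtaining matrices $Y^1,\dots,Y^H$. Each time, let $M$ be the set of light constraints that no earlier matrix has covered to level $\theta$. If $M$ is empty, use any proper weighting and $Y^h=0$. Since $2^H>m$, every light constraint is eventually covered.

For each constraint $i$ that is not light, choose an admissible $S_i$ with $\langle A_i,X_{S_i}\rangle>\Lambda$. Then

$$X=\frac1\theta\sum_{h=1}^HY^h+\frac1\Lambda\sum_{i\text{ not light}}X_{S_i}$$

is feasible. All weights are at most $1$, so the second term costs at most $5mn^2/\Lambda=5/n$. By (7), (8) and Lemma 4,

$$\frac1\alpha\le f(w)\le\frac{5H}\theta\Big(\frac1L+\frac{G^kb}n\Big)+\frac5n\le\frac{\mu^{O(k)}n^{1/k}}n.$$

This is (6). By the choice of $k$ and the assumption $\mu\le n$, both $n^{1/k}$ and $\mu^k$ are at most $\exp(2\sqrt{\ln n\cdot\ln\mu})$. This proves the bound on $\alpha$. Finally, if $\alpha\le n^{1-\epsilon}$, that bound gives $\mu\ge n^{\epsilon^2/c^2}$. □

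## A Proof of the upper bound

The construction enumerates the cuts of a small set of landmarks, in the spirit of hierarchy-based algorithms such as [6]. We choose the landmarks at random so that they hit all long flow paths, as in [18].

We use the approximate max-flow min-cut theorem [3, 12]. It states that capacities $w$ can simultaneously route the demands $FD$ for some $F\ge\phi_D(w)/\eta$, where $\eta=O(\log n)$. For a single pair, $\eta=1$.

*Proof of Theorem 3.* There is an exact formulation with $m=1$ and $N\le2^n$. It has one diagonal variable $x_S$ for each cut of positive demand, and it minimizes $\sum_Sx_S\,w(\delta S)/D(\delta S)$ subject to $\sum_Sx_S\ge1$. This settles the cases $\alpha=O(\eta\log n)$ and $n<12$.

For the remaining cases it suffices to construct, for each integer $1\le k\le n$, a formulation with $m=n^5$, $N\le2^kn^6$ and gap $O(\eta(n/k)\log n)$. We then take $k=\Theta(\eta(n/\alpha)\log n)$.

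*The landmarks.* Let $\ell=\lceil4(n/k)\ln n\rceil$. Draw $n^5$ independent sets $Z$, each formed by $k$ uniform samples from $V$. A given set of $\ell$ vertices is missed by $Z$ with probability at most $n^{-4}$. By a Chernoff bound, it is missed by at least $6n$ of the sets with probability at most $2^{-6n}$. A union bound lets us fix the sets $Z$ so that every set of $\ell$ vertices is missed by fewer than $6n$ of them.

*The formulation.* For $Z'\subseteq Z$, let $W_{Z,Z'}$ be the subspace of vectors in $\mathbb R^V$ that are constant on $Z'$ and constant on $Z\setminus Z'$. Define

$$g_Z(w)=\min_{Z'\subseteq Z}\ \inf\left\{\frac{x^\top\mathcal L_wx}{x^\top\mathcal L_Dx}:\ x\in W_{Z,Z'},\ x^\top\mathcal L_Dx>0\right\}.$$

This is the value of a program (2) with one constraint and dimension at most $2^kn$. Its matrices are block diagonal, with the two Laplacians restricted to $W_{Z,Z'}$ in block $Z'$. The direct sum of these programs, with the objectives averaged, has value $f(w)=n^{-5}\sum_Zg_Z(w)$. The indicator vector of a cut $S$ lies in $W_{Z,Z\cap S}$, so $f\le\phi_D$.

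*The gap.* Fix $w$ and a basic optimal concurrent flow, of value $F$. It uses at most $n^2$ simple paths, and these contain at most $n^3$ runs of $\ell$ consecutive vertices. At most $6n^4\le n^5/2$ of the sets $Z$ miss one of these runs.

Take any other $Z$, a vector $x\in W_{Z,Z'}$, and a flow path from $u$ to $v$. Let $E$ be the sum of the squared differences of $x$ along the edges of this path. We claim that $(x_u-x_v)^2\le3\ell E$.

If the path contains no landmark, it has fewer than $\ell$ edges, and the claim follows from Cauchy–Schwarz. Otherwise, consider three edge-disjoint subpaths:

- from $u$ to the first landmark;
- from the last landmark to $v$;
- between two consecutive landmarks with different values of $x$, if such a pair exists.

Each has at most $\ell$ edges. Since $x$ takes at most two values on the landmarks, $|x_u-x_v|$ is at most the total variation of $x$ along these subpaths. Cauchy–Schwarz again gives the claim.

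Summing over the flow paths, weighted by their flow values, gives $x^\top\mathcal L_wx\ge F\,x^\top\mathcal L_Dx/(3\ell)$. Thus $g_Z(w)\ge F/(3\ell)$ for at least half of the sets $Z$, and $f(w)\ge\phi_D(w)/(6\ell\eta)$. □
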